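# The Price of Distrust: Asymptotically Exact Dynamic Regret for a Large Community in a Larger Crowd

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A community of $s$ honest players with identical tastes is hidden among $n$ players, and the others may behave arbitrarily. The best option changes every day, and each player makes up to $T$ decisions. For costs in $\{0,1\}$ and verifiable coins, Awerbuch and Hayes showed that not knowing the community costs each member only polylogarithmic dynamic regret.

We give a formula for this price that applies to every decision problem with finitely many options and outcomes. It is $\inf_\gamma\{T D(\gamma)+\gamma\ln(n/s)\}$, where $D$ measures the trade-off between regret and information in a single decision. Suppose that the problem is fixed, that $n/s$ is superpolynomial in $T$, and that $s$ is at least the number of days. If an adversary schedules the decisions over $\omega(T\log T)$ days, then the formula equals the minimax regret up to a factor $1+o(1)$ and an additive constant. If everyone acts daily in a fixed order, the factor is at most $2+o(1)$. Our algorithm needs no verifiable coins, but takes exponential time in general. Our lower bound holds even when all players are honest.

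We evaluate the formula for binary, multi-valued and Bernoulli costs. Among finite problems with observed costs, we determine exactly those whose price is independent of $T$.

**General Terms:** Algorithms, Theory

**Keywords:** Collaborative filtering, Dynamic regret, Byzantine players, Minimax lower bounds

## 1. INTRODUCTION

A large group of people who share their tastes, and know it, has little to fear from a changing world. Each morning a few of them try the options, and the rest copy whatever worked. Now hide the group in a crowd of strangers, some with other tastes and some malicious. The members must work out whose reports to believe, and they can do so only through their own decisions. We call the regret that they pay for this the *price of distrust*.

Awerbuch and Hayes [2] asked for a hidden community to do as well as one whose members know each other. When every option is either good or bad, they achieved this up to a constant factor and a polylogarithmic penalty per member. Their argument uses a special feature of two-valued costs: a player who follows a recommendation either gets the best possible cost or exposes a liar.

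With three values, this feature is lost. Suppose that most players report one option to be mediocre and another to be bad, while a few report the second to be excellent. Following the majority confirms that the first option is mediocre, and says nothing about the dispute. Settling the dispute means risking the bad option, and tomorrow a different minority may appear. Is the polylogarithmic penalty a general fact about collaboration? If not, what determines the price?

We answer these questions for a large community in a much larger crowd. Each member must acquire $L=\ln(n/s)$ nats of information, and the price of distrust is the cost of acquiring them at the best exchange rate that the decision problem allows. Figure 1 shows three cases. Since the matching lower bound uses only honest players, malice costs no more than diversity of taste, to first order.

| Costs of the $m$ options | Minimax regret per member |
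|---|---|
| in $\{0,1\}$ | $\dfrac{(m-1)L}{m\ln m-(m-1)\ln(m-1)}$ |
| in $\{0,\frac12,1\}$ | $\sqrt{2(m-1)\,TL/\ln(T/L)}$ |
| Bernoulli, with arbitrary means | $\sqrt{(m-1)\,TL/2}$ |

**Figure 1:** The price of distrust up to a factor $1+o(1)$, for fixed $m\ge2$ and $\ln T\ll L\ll T$. An adversary schedules the decisions over $N$ days, where $T\ln T\ll N\le s$. With $T$ days and a fixed daily order, the first entry remains exact and the others are correct within a factor $2+o(1)$.

## 2. PROBLEM DEFINITION

A *decision problem* has $m\ge2$ options, $q\ge2$ outcomes, and a set $\Theta$ of states. A state $\theta$ assigns to each option $a$ a cost $\ell(\theta,a)\in[0,1]$ and a distribution $P_{\theta,a}$ on outcomes. We view $\Theta$ as a subset of $\mathbb R^{m+mq}$ and assume that it is closed. The regret of option $a$ is
$$\Delta(\theta,a)=\ell(\theta,a)-\min_b\ell(\theta,b).$$
In the problem of [2], $\Theta=\{0,1\}^m$ and the outcome is the cost.

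There are $n$ players and $N$ days. An adversary secretly fixes a *community* $S$ of $s$ players. At the start of day $t$ it secretly picks a state $\theta_t$, and then it calls players one at a time. No player is called more than once a day, or more than $T\ge2$ times in all.

When called, a member of $S$ chooses an option $a$ according to the protocol, observes an outcome $o\sim P_{\theta_t,a}$, and posts $(a,o)$ on a public board. Any other player posts whatever the adversary likes. The adversary sees the entire past.

**Definition 2.1.** *The regret $\rho(S)$ is the sum of $\Delta(\theta_t,a)$ over all decisions by members of $S$, divided by $s$. The minimax regret $V$ is the infimum over protocols of the supremum over adversaries of $\mathbb E\rho(S)$. We write $V_{\rm rr}$ for the same quantity under the round-robin schedule of [2], in which $N=T$ and all players act every day in a fixed order.*

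For a prior $\mu$ on $\Theta$, put $P_{\mu,a}=\mathbb E_{\theta\sim\mu}P_{\theta,a}$. The expected regret and the information of option $a$ are
$$r(\mu,a)=\mathbb E_{\theta\sim\mu}\Delta(\theta,a),\qquad I(\mu,a)=\mathbb E_{\theta\sim\mu}\mathrm{KL}(P_{\theta,a}\,\|\,P_{\mu,a})\le\ln q .$$

**Definition 2.2.** *For $\gamma,L\ge0$, let*
$$D(\gamma)=\max_\mu\min_a\{r(\mu,a)-\gamma I(\mu,a)\},\qquad F(T,L)=\inf_{\gamma\ge0}\{T D(\gamma)+\gamma L\}.$$

The maximum exists by compactness. The function $D$ is nonincreasing and $(\ln q)$-Lipschitz. It takes values in $[0,1]$, since a point mass gives $0$. The function $F(T,\cdot)$ is nonnegative, nondecreasing and concave. Hence changing $L$ by some factor changes $F$ by at most that factor.

From now on,
$$L=\ln(n/s),\qquad \kappa=\min\{\ln|\Theta|,\ mq\ln(qT+1)\}.$$
Our main result is that $F(T,L)$ is the price of distrust.

**Theorem 2.1.** *The following hold for every decision problem.*

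*(a) $V\le F(T,\,L+3+\kappa N/s)$. The same bound, with $N=T$, holds for $V_{\rm rr}$.*

*(b) For each $\varepsilon\in(0,1)$ there is $C=C(\varepsilon,m,q)$ such that, if $n/s\ge T^C$, then*
$$V_{\rm rr}\ge\tfrac12(1-\varepsilon)F(T,L)-4 .$$
*If also $N\ge CT\ln T$, then*
$$V\ge(1-\varepsilon)F(T,L)-4 .$$

**Corollary 2.2.** *Fix a decision problem. If $L/\ln T\to\infty$, $N/(T\ln T)\to\infty$ and $s\ge N$, then $V=(1+o(1))F(T,L)+O(1)$.*

Indeed, these assumptions give $3+\kappa N/s=o(L)$.

**Remark:** Part (b) holds even if all $n$ players follow the protocol, each with its own sequence of states fixed in advance, and a trusted coordinator directs them. So verifying coins cannot improve the answer. We do not determine the regret of small communities, or the exact round-robin constant for every problem.

The next theorem isolates what made [2] possible. A problem is *self-verifying* if, whenever $P_{\theta',a}=P_{\theta,a}$ for all options $a$ that are optimal in $\theta$, all these options are optimal in $\theta'$ too. *Costs are observed* if $P_{\theta',a}=P_{\theta,a}$ implies $\ell(\theta',a)=\ell(\theta,a)$.

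**Theorem 2.3.** *Fix a problem with finite $\Theta$ in which costs are observed.*

*(a) If it is self-verifying, then $D$ has a least zero $\gamma^*$, and $V\le\gamma^*(L+3+\kappa N/s)$. Moreover, $V_{\rm rr}=(\gamma^*+o(1))L$ when $L\to\infty$, $T/L\to\infty$ and $T/s=o(L)$.*

*(b) Otherwise, $V_{\rm rr}=O(\sqrt{T(L+1+T/s)})$, and there is a constant $C$ such that $V_{\rm rr}=\Omega(\sqrt T)$ as $T\to\infty$ with $n/s\ge T^C$, however large $s$ is.*

**Theorem 2.4.** *Fix $m\ge2$, and let a player's outcome be the cost that it incurs.*

*(a) The problem $\Theta=\{0,1\}^m$ is self-verifying, with*
$$\gamma^*=c_m:=\frac{m-1}{m\ln m-(m-1)\ln(m-1)} .$$

*(b) Let $\Theta=\mathcal C^m$, where $\mathcal C$ is a fixed finite set with $\{0,1\}\subsetneq\mathcal C\subset[0,1]$. Put $v=\max_{c\in\mathcal C}c(1-c)$. As $T/L\to\infty$,*
$$F(T,L)\sim\sqrt{8(m-1)v\,TL/\ln(T/L)} .$$

*(c) Let $\Theta=[0,1]^m$, where option $a$ incurs a Bernoulli cost with mean $\ell(\theta,a)=\theta_a$. As $T/L\to\infty$,*
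$$F(T,L)\sim\sqrt{(m-1)TL/2}.$$

## 3. COMPARISON WITH EXISTING WORK

*Dynamic regret.* Collaboration under changing interests was studied in [4]. For binary costs, a round-robin schedule and verifiable coins, Awerbuch and Hayes [2] obtained regret $O(m^2\log^2n+mT/s)$. In their model we show that the optimal penalty is asymptotic to $c_m\ln(n/s)$, under the conditions of Theorem 2.3(a). For two options this is $\frac12\log_2(n/s)$.

Their result keeps two advantages. Its $T/s$ term is smaller than ours by a factor of order $m/\ln m$, and their algorithm is efficient. Proposition 5.3 recovers polynomial time for fixed noiseless problems, in round-robin order, when the community is large enough.

*Static regret.* Awerbuch and Kleinberg [3] and Christiano [5] compete with fixed options or experts. Christiano works with full feedback and assigns a specialist, in the sense of [11], to each subset of users. We take that idea from him, as well as the product weights in Proposition 5.3. He also observes that users must pay to learn their own cluster, which is the starting point of our lower bound.

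*Regret versus information.* The function $D$ is a mutual-information version of the decision-estimation coefficient of Foster, Kakade, Qian and Rakhlin [9], and is related to the information ratio [15]. Our rule for choosing an option is their estimation-to-decisions rule. For one learner in a fixed environment, the lower bounds of [8, 9] use a localized or constrained coefficient, and differ from the upper bounds by a term measuring the size of the model class. Lattimore [14] determines the exponent of regret in partial monitoring, leaving subpolynomial factors open.

Our main technical contribution is the lower bound. It shows that, for collaboration, the coefficient needs no localization and gives the right dependence on $\ln(n/s)$ and the right leading constant. Its proof uses a concentration argument in the style of soft covering [6], and lets the adversary use the "be the leader" argument of [13].

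*One learner with a perfect expert.* The base $m^m/(m-1)^{m-1}$ behind $c_m$ appears in the mistake bound of Filmus, Hanneke, Mehalel and Moran [7]. The obstacle created by a third cost value is that of apple tasting [12]. The upper estimate in Theorem 2.4(c) is the inverse-gap calculation of [1, 10].

## 4. ALGORITHM

A *forecast* $Q$ consists of an outcome distribution $Q_a$ for each option $a$. We use a set $\mathcal Q$ of at most $e^\kappa$ forecasts such that every state $\theta$ has some $Q^\theta\in\mathcal Q$ with
$$Q^\theta_a(o)\ge P_{\theta,a}(o)/(1+1/T)\quad\text{for all }a,o. \tag{1}$$
If $\kappa=\ln|\Theta|$, take $Q^\theta_a=P_{\theta,a}$. Otherwise take $Q^\theta_a(o)$ proportional to $\lceil qT P_{\theta,a}(o)\rceil$.

A *hypothesis* $(R,Q^1,\dots,Q^N)$ names a nonempty set $R$ of players and a forecast from $\mathcal Q$ for each day. The algorithm (Figure 2) keeps a weight for every hypothesis. The weights are determined by the board, so every player can compute them.

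> **Initialize:** give each hypothesis the weight $2^{-|R|}\binom n{|R|}^{-1}|\mathcal Q|^{-N}$.
>
> When Player $i$ is called on day $t$, the hypotheses with $i\in R$ are *active*.
>
> 1. Let $\bar P$ be the weighted average of $Q^t$ over the active hypotheses.
> 2. Find a distribution $p$ on options such that
> $$\sum_a p_a\big[\Delta(\theta,a)-\gamma\,\mathrm{KL}(P_{\theta,a}\|\bar P_a)\big]\le D(\gamma) \tag{2}$$
> for every $\theta$ whose $m$ divergences are all finite.
> 3. Player $i$ chooses $a\sim p$ and posts $(a,o)$.
> 4. Multiply the weight of each active hypothesis by $Q^t_a(o)/\bar P_a(o)$.

**Figure 2:** The algorithm with parameter $\gamma$. Step 4 is applied to every post, honest or not. It is skipped if the post is malformed, the active weight is zero, or $\bar P_a(o)=0$.

Step 4 only moves weight among hypotheses that contain the poster. A liar can therefore neither create weight nor take any from the true community. This holds for every possible post, which is why nobody's coins need checking.

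## 5. ANALYSIS OF THE ALGORITHM

We first check that Step 2 can be carried out.

**Lemma 5.1.** *For every forecast $\bar P$ and every $\gamma\ge0$, some $p$ satisfies (2).*

**Proof.** For each relevant $\theta$, let $z(\theta)\in\mathbb R^m$ be the vector of bracketed terms in (2). For a finitely supported prior $\mu$ on these states,
$$\mathbb E_\mu\mathrm{KL}(P_{\theta,a}\|\bar P_a)=I(\mu,a)+\mathrm{KL}(P_{\mu,a}\|\bar P_a)\ge I(\mu,a).$$
So some coordinate of $\mathbb E_\mu z(\theta)$ is at most $D(\gamma)$. Thus the convex hull of the $z(\theta)$ misses the open orthant $(D(\gamma),\infty)^m$. A separating hyperplane has a nonnegative normal, and normalizing it gives $p$. □

**Lemma 5.2.** *The algorithm satisfies $\mathbb E\rho(S)\le TD(\gamma)+\gamma(L+3+\kappa N/s)$.*

**Proof.** The initial weights sum to at most $1$, and Step 4 preserves the sum.

Consider the hypotheses with $R=S$ whose forecasts through day $t$ are $Q^{\theta_1},\dots,Q^{\theta_t}$. Only posts by members change their weights. By (1), these weights almost surely remain positive throughout day $t$. Consequently, whenever a member is called, the divergences of $\theta_t$ from $\bar P$ are finite, and Step 4 is executed.

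For a decision by a member, put $g=\ln(Q^{\theta_t}_a(o)/\bar P_a(o))$. Condition on everything before the option is drawn. By (1),
$$\mathbb E g\ge\sum_ap_a\mathrm{KL}(P_{\theta_t,a}\|\bar P_a)-1/T .$$
By (2), the expected regret of the decision is therefore at most $D(\gamma)+\gamma(\mathbb Eg+1/T)$.

The final weight of $(S,Q^{\theta_1},\dots,Q^{\theta_N})$ is its initial weight times $\exp(\sum g)$, and is at most $1$. Hence, almost surely,
$$\sum g\le\ln\Big(2^s\binom ns|\mathcal Q|^N\Big)\le s(L+2)+\kappa N .$$
Sum over the at most $sT$ decisions by members, and divide by $s$. □

Optimizing $\gamma$ proves Theorem 2.1(a).

The algorithm has exponentially many weights. A variant is efficient for *noiseless* problems, those in which every $P_{\theta,a}$ is a point mass.

**Proposition 5.3.** *Fix a noiseless problem with finite $\Theta$. Assume the round-robin schedule and a known $s$ with $m^2\le s\le n/2$. For each $\gamma\ge0$ there is a protocol that uses $O(n^{m+1})$ real operations per post and has*
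$$\mathbb E\rho(S)\le TD(\gamma)+\gamma\Big(L+2+\frac{m\ln n}{s}\Big)+\frac{2mT}{\sqrt s}.$$

**Proof.** At the outset, each player becomes a *volunteer* with probability $\zeta=m/\sqrt s$. A volunteer picks a uniformly random option and plays it every day. The other players follow Figure 2 with different hypotheses.

A hypothesis is now a pair $(R,v)$ with $R\subseteq[n]$ and $v\in[n]^m$. Its initial weight is $n^{-m}x^{|R|}(1-x)^{n-|R|}$, where $x=s/n$. It is active for Player $i$ if $i\in R$ and each Player $v_a$ has already posted option $a$ that day. It then forecasts the outcomes that they posted.

Let $\Lambda_{j,v}$ be the product of the factors applied to active hypotheses with tuple $v$ at the posts of Player $j$. The total weight of the hypotheses with tuple $v$ and $i\in R$ is
$$n^{-m}x\Lambda_{i,v}\prod_{j\ne i}(1-x+x\Lambda_{j,v}).$$
Step 2 is a linear program of constant size, so the operation count follows.

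Now let $v_a$ be the first member who volunteers for $a$. Let $R$ be the set of non-volunteer members who come after all the $v_a$, and let $R$ be empty if some $v_a$ does not exist. Then
$$\mathbb E|S\setminus R|\le\zeta s+m\cdot m/\zeta=2m\sqrt s,$$
and each of these players has regret at most $T$. At every decision by a player in $R$, the hypothesis $(R,v)$ is active and forecasts correctly. Its initial weight is at least $n^{-m}e^{-s(L+2)}$. The proof of Lemma 5.2, applied to these decisions, gives the remaining terms. □

## 6. THE LOWER BOUND

We hide each player's tastes in a long random list. Until the player has gathered about $L$ nats, the list is of almost no use to it, even if the list is public. Lemma 6.1 makes this precise. Lemma 6.2 then shows how to charge the full amount $F(T,L)$ before the player runs out of decisions or gathers that much information.

**Definition 6.1.** *A* plan *consists of priors $\mu_0,\dots,\mu_J$ and a deterministic rule. Given a player's earlier options $a_1,\dots,a_{k-1}$, the rule either stops or names an index $j_k$. It stops after at most $T$ steps. The* information *of a complete run is $\sum_kI(\mu_{j_k},a_k)$, and its* price *is $\sum_kr(\mu_{j_k},a_k)$.*

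**Lemma 6.1.** *Let $\varepsilon\in(0,1)$ and $L\ge C\ln T$, where $C=C(\varepsilon,m,q)$ is large enough. Suppose that every run of some plan has information at most $(1-\varepsilon)L$ and price at least $b\ge0$. If $N\ge T(J+1)$, then $V\ge(1-\varepsilon)b-3$. If $J=0$, the same bound holds for $V_{\rm rr}$.*

**Proof.** Fix a protocol, and let $V'$ be its worst-case expected regret.

*The population.* Let $K=\lfloor n/(sT)\rfloor\ge e^L/(2T)$. Index the days by pairs $(k,j)$, with $1\le k\le T$ and $0\le j\le J$, in lexicographic order. A *random row* $x$ consists of independent states $x_{k,j}\sim\mu_j$, one for each day. Draw a *table* of $K$ independent rows $x^1,\dots,x^K$.

Give each player an independent uniform type $c\in[K]$, and let its states be those of row $x^c$. Everyone follows the protocol. Run the plan separately for each player, calling it for the $k$th time on day $(k,j_k)$. Within a day, call players in their fixed order. When $J=0$, keep calling players after their plans stop, so that the schedule is round-robin.

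For a fixed table and fixed types, any $s$ players of one type form a legal community. By averaging over subsets, a type with at least $s$ players has expected regret at most $V'$ per player. The other types contain at most $Ks$ players in all. The expected total regret is therefore at most $nV'+KsT\le n(V'+1)$. It suffices to show that every player has expected regret at least $(1-\varepsilon)b-2$.

*Good tables.* Consider a transcript $\sigma=(a_1,o_1,\dots,a_{k-1},o_{k-1},a_k)$ along which the plan reaches step $k$. Write
$$P(\sigma)=\prod_{l<k}P_{\mu_{j_l},a_l}(o_l),$$
and consider only transcripts with $P(\sigma)>0$. For a row $x$, write $x_l$ for $x_{l,j_l}$. Put $B=e^{(1-\varepsilon/2)L}$ and
$$\Lambda_k=\prod_{l<k}\frac{P_{x_l,a_l}(o_l)}{P_{\mu_{j_l},a_l}(o_l)},\qquad X(x,\sigma)=\Lambda_k\,\mathbf 1[\Lambda_k\le B]\,\Delta(x_k,a_k).$$
For fixed $\sigma$ and a random row, $\mathbb E\Lambda_k=1$, so $\mathbb EX^2\le B$. Since $X\ge0$, we have $\mathbb Ee^{-\lambda X}\le\exp(-\lambda\mathbb EX+\lambda^2B/2)$ for $\lambda\ge0$. Markov's inequality with $\lambda=1/(BT)$ gives
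$$\Pr\Big(\frac1K\sum_cX(x^c,\sigma)<\mathbb E_xX(x,\sigma)-\frac1T\Big)\le\exp\Big(-\frac{K}{2BT^2}\Big)\le\exp\Big(-\frac{e^{\varepsilon L/2}}{4T^3}\Big).$$
Call the table *good* if this event occurs for no $\sigma$. There are at most $T(mq)^T$ transcripts. So, for large $C$, the table is good with probability at least $1-1/T$.

*Isolating one player.* Fix Player $i$ and a good table. Fix also the other players' types, the randomness that generates their outcomes, and all coins of the protocol. The type of $i$ is still uniform, and it affects the execution only through the outcomes of $i$. Hence $i$ now follows a deterministic strategy $\pi$, which maps its past outcomes to its next option.

Summing over transcripts consistent with $\pi$, the expected regret of $i$ is at least
$$\sum_\sigma P(\sigma)\frac1K\sum_cX(x^c,\sigma)\ \ge\ \sum_\sigma P(\sigma)\,\mathbb E_xX(x,\sigma)-1,$$
because $\sum_\sigma P(\sigma)\le T$. The strategy $\pi$ may depend on the table. This is harmless, since goodness covers all transcripts.

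Now run $\pi$ against a fresh random row, independent of the table. Given the past, the state at step $k$ has law $\mu_{j_k}$. In this experiment, the last sum equals
$$\mathbb E\sum_k\mathbf 1[\Lambda_k\le B]\,r(\mu_{j_k},a_k)\ \ge\ b\,\Pr\big(\max_k\Lambda_k\le B\big). \tag{3}$$

*The likelihood ratio stays small.* Consider one step of this experiment, with prior $\mu$ and option $a$. Let $Y=P_{\theta,a}(o)/P_{\mu,a}(o)$. Given the past, $\ln Y$ has mean $I(\mu,a)$. To bound its second moment, put $\phi(y)=y\ln y-y+1\ge0$. We claim that
$$y\ln^2y\le(2+\max\{0,\ln y\})\,\phi(y).$$
For $y\le1$, the difference of the two sides has derivative $-\ln^2y$ and vanishes at $1$. For $y=e^w\ge1$, the difference is $e^w(w-2)+w+2$, which vanishes at $w=0$ and has derivative $\phi(e^w)$. This proves the claim.

Let $\mathbb E_0$ denote expectation when $\theta\sim\mu$ and $o\sim P_{\mu,a}$ are independent. Then $\mathbb E\ln^2Y=\mathbb E_0[Y\ln^2Y]$ and $I(\mu,a)=\mathbb E_0\phi(Y)$. So the event $Y\le T^2$ contributes at most $(2+2\ln T)I(\mu,a)$ to the second moment. The event $Y>T^2$ can occur only at outcomes of probability $z=P_{\mu,a}(o)<T^{-2}$. At each such outcome it contributes at most $z\ln^2(1/z)\le3\sqrt z\le3/T$.

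It follows that $\ln\Lambda_k$, minus the information of the first $k-1$ steps, is a martingale of total variance at most $(2+2\ln T)L+3q$. The information never exceeds $(1-\varepsilon)L$. Kolmogorov's inequality for martingales gives
$$\Pr\big(\max_k\Lambda_k>B\big)\le\frac{4\,[(2+2\ln T)L+3q]}{\varepsilon^2L^2}\le\varepsilon$$
for large $C$.

By (3), the expected regret of $i$ on a good table is at least $(1-\varepsilon)b-1$. Regret is nonnegative and $b\le T$, so bad tables lower this bound by at most $1$. □

A plan with one prior lets the player choose between learning at once and never learning, and this can lose a factor of two. To recover it, the adversary adjusts $\gamma$ to the time and information that remain. The best $\gamma$ may jump, so we add a small penalty that makes it move gradually.

**Lemma 6.2.** *Let $\varepsilon\in(0,1)$, $H_0\ge0$ and $u=\ln q$. There is a plan with $J=O_{\varepsilon,q}(\ln T)$ in which every run has information at most $H_0+(J+1)u+1$ and price at least $e^{-\varepsilon}F(T,H_0)-1$.*

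**Proof.** Let $\hat D$ be the largest convex function on $[0,\infty)$ that lies below $D$. The affine functions
$$0,\qquad D(0)-u\gamma,\qquad (F(T,H_0)-\gamma H_0)/T$$
lie below $D$, and hence below $\hat D$. Being bounded and convex, $\hat D$ is nonincreasing. By the second minorant, its slopes lie in $[-u,0]$. By the third,
$$T\hat D(\gamma)+\gamma H_0\ge F(T,H_0)\quad\text{for all }\gamma. \tag{4}$$

*The priors.* Let $\eta=1/(T(1+u))$, and define
$$\psi(\gamma)=\ln(\gamma+\eta)-\ln(\hat D(\gamma)+\eta).$$
This function is continuous, strictly increasing and unbounded. Define $\gamma_j$ by $\psi(\gamma_j)=\psi(0)+j\varepsilon$, and let $J$ be the least index with $\gamma_J\ge T$. Then $J=O_{\varepsilon,q}(\ln T)$.

Put $d_j=\hat D(\gamma_j)$. Between adjacent indices, each of $\gamma_j+\eta$ and $d_j+\eta$ changes by a factor of at most $e^\varepsilon$. Let $\mu_j$ attain $D(\gamma_j)$, so that
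$$r(\mu_j,a)\ge d_j+\gamma_jI(\mu_j,a)\quad\text{for every }a. \tag{5}$$

*The rule.* Define penalties by $\lambda_0=0$ and $\lambda_{j+1}=\lambda_j+ju(\gamma_{j+1}-\gamma_j)$. They satisfy $0\le\lambda_j\le Ju\gamma_j$. For $t\ge0$ and real $H$, let
$$U_j(t,H)=td_j+\gamma_jH+\lambda_j,\qquad \Phi(t,H)=\min_{0\le j\le J}U_j(t,H).$$
For $0\le j<J$, put
$$e_j(t,H)=\frac{U_{j+1}-U_j}{\gamma_{j+1}-\gamma_j}=H-t\beta_j+ju,\qquad\text{where }\beta_j=\frac{d_j-d_{j+1}}{\gamma_{j+1}-\gamma_j}\in[0,u].$$
By convexity the $\beta_j$ are nonincreasing, so $e_{j+1}\ge e_j+u$. Let $j(t,H)$ be the number of negative $e_j$. This index attains $\Phi(t,H)$.

The plan starts at $(t,H)=(T,H_0)$ and names $j=j(t,H)$. When the player chooses $a$, the plan moves to $(t-1,H-I)$, where $I=I(\mu_j,a)$. It stops when $t=0$ or $H\le-Ju-1$. Since $I\le u$, the bound on information follows.

*The price.* One step changes each $e_l$ by $\beta_l-I\in[-u,u]$. The $e_l$ are at least $u$ apart, so the new index $j'=j(t-1,H-I)$ satisfies $|j'-j|\le1$. Therefore, using (5),
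$$\begin{aligned}\Phi(t,H)-\Phi(t-1,H-I)&\le U_{j'}(t,H)-U_{j'}(t-1,H-I)\\&=d_{j'}+\gamma_{j'}I\\&\le e^\varepsilon\big(d_j+\eta+(\gamma_j+\eta)I\big)\\&\le e^\varepsilon\big(r(\mu_j,a)+1/T\big).\end{aligned}$$
At the start, $\Phi\ge F(T,H_0)$ by (4). At the end, $\Phi\le0$: if $t=0$ then $U_0=0$, and otherwise $U_J\le T+\gamma_J(H+Ju)\le T-\gamma_J\le0$. Summing over the at most $T$ steps gives the bound on the price. □

**Proof of Theorem 2.1(b).** Let $\varepsilon<1/4$, and take $C$ large enough for Lemma 6.1.

For $V$, use Lemma 6.2 with $H_0=(1-2\varepsilon)L$. Increasing $C$ if necessary, the information is at most $(1-\varepsilon)L$, and $N\ge T(J+1)$. Lemma 6.1 and the concavity of $F$ give
$$V\ge(1-\varepsilon)\big(e^{-\varepsilon}(1-2\varepsilon)F(T,L)-1\big)-3\ge(1-4\varepsilon)F(T,L)-4 .$$

For $V_{\rm rr}$, fix $\gamma$ and use a single prior attaining $D(\gamma)$. Stop after $T$ steps, or as soon as the information exceeds $(1-2\varepsilon)L$. The total information is then at most $(1-2\varepsilon)L+\ln q\le(1-\varepsilon)L$. A step with information $I$ has price at least $D(\gamma)+\gamma I$. So Lemma 6.1 gives
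$$V_{\rm rr}\ge(1-3\varepsilon)\min\{TD(\gamma),\ \gamma L\}-3 . \tag{6}$$
By continuity, some $\gamma$ makes the two terms of the minimum equal. Each is then at least $F(T,L)/2$. Replacing $\varepsilon$ by $\varepsilon/4$ completes the proof. □

## 7. EVALUATING THE FORMULA

Let $h$ denote binary entropy in nats. We often use the following consequence of $D\ge0$: a prior $\mu$ attaining $D(\gamma)$ satisfies
$$\gamma I(\mu,a)\le r(\mu,a)\le1\quad\text{for every }a. \tag{7}$$

**Proof of Theorem 2.3.** Let $\beta$ be the least nonzero total variation distance between two distributions $P_{\theta,a}$ and $P_{\theta',a}$, or $1$ if there is none. Let $\mu$ attain $D(\gamma)$, with $\gamma>0$. Let $\theta$ be its most likely state, and let $A$ be the set of options optimal in $\theta$. If $P_{\theta',a}\ne P_{\theta,a}$, then Pinsker's inequality and the triangle inequality give
$$I(\mu,a)\ge2\mu(\theta')\big[\mathrm{TV}(P_{\theta,a},P_{\mu,a})^2+\mathrm{TV}(P_{\theta',a},P_{\mu,a})^2\big]\ge\beta^2\mu(\theta'). \tag{8}$$

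(a) Let $R=\max_{a\in A}r(\mu,a)$. If some option in $A$ is suboptimal in $\theta'$, then some option in $A$ distinguishes $\theta'$ from $\theta$. By (7) and (8), $\mu(\theta')\le R/(\gamma\beta^2)$. Only such states contribute to $R$, so $R\le|\Theta|R/(\gamma\beta^2)$. For $\gamma>|\Theta|/\beta^2$ this forces $R=0$, and hence $D(\gamma)=0$. The upper bounds now follow from Theorem 2.1(a).

For the lower bound, fix $0<\gamma<\gamma^*$ and $\varepsilon$, and put $T'=\lceil\gamma L/D(\gamma)\rceil$. Eventually $2\le T'\le T$ and $L\ge C\ln T'$. Applying (6) to the first $T'$ days gives $V_{\rm rr}\ge(1-3\varepsilon)\gamma L-3$. Let $\gamma\to\gamma^*$ and $\varepsilon\to0$.

(b) Since costs are observed, a state that no option distinguishes from $\theta$ has the same optimal options as $\theta$. By (7) and (8), every other state has probability at most $1/(\gamma\beta^2)$. Hence $D(\gamma)\le|\Theta|/(\gamma\beta^2)$, and Theorem 2.1(a) gives the upper bound.

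For the lower bound, now let $\theta,\theta'$ violate self-verification, and let $A$ be the set of options optimal in $\theta$. Since costs are observed, the options in $A$ have equal costs in $\theta'$. So all of them are suboptimal in $\theta'$.

Let $g$ be the least positive value of $\Delta$. Give $\theta'$ probability $\delta=g/(8\gamma\ln\gamma)$, and give $\theta$ the rest. Options in $A$ have $r\ge g\delta$ and $I=0$. For large $\gamma$, the other options have $r\ge g/2$ and $\gamma I\le\gamma h(\delta)\le g/4$. Thus $D(\gamma)=\Omega(1/(\gamma\ln\gamma))$. Apply (6) with $\varepsilon=1/6$ and $\gamma=\sqrt T/\ln T$. □

**Proof of Theorem 2.4.**

(a) An option of cost $0$ is always optimal. If $\theta$ has no such option, then all options are optimal in $\theta$, and agreement on them forces $\theta'=\theta$. So the problem is self-verifying.

Given $\mu$, let $a$ be the option most likely to have cost $0$, and let $x$ be that probability. Then
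$$r(\mu,a)-\gamma I(\mu,a)\le\min\{1,mx\}-x-\gamma h(x).$$
The right side is convex on $[0,1/m]$ and on $[1/m,1]$, and vanishes at $0$ and $1$. Its value at $1/m$ is attained, for every option, by the prior with one uniformly random option of cost $0$. Therefore
$$D(\gamma)=\max\{0,\ 1-1/m-\gamma h(1/m)\},$$
whose least zero is $c_m$.

(b) We show that $D(\gamma)\sim(m-1)v/(\gamma\ln\gamma)$ as $\gamma\to\infty$. The stated form of $F$ then follows by minimizing over $\gamma$, the minimizer having $\ln\gamma\sim\frac12\ln(T/L)$.

Let $\mu$ attain $D(\gamma)$, with $\gamma>1$. Let $y_a$ be the most likely cost of option $a$, and put $x_a=\Pr(\theta_a\ne y_a)$. Here $I(\mu,a)$ is the entropy of $\theta_a$, which is at least $x_a$ and at least $x_a\ln(1/x_a)$. By (7), the first bound gives $x_a\le1/\gamma$. The second then gives $x_a\le r(\mu,a)/(\gamma\ln\gamma)$.

Let $b$ minimize $y_b$, and put $c=y_b$. Every option has $r(\mu,a)\le1-c+m/\gamma$. Also $r(\mu,b)\le x_b+c\sum_{a\ne b}x_a$ and $\gamma I(\mu,b)\ge x_b$. Hence
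$$D(\gamma)\le c\sum_{a\ne b}x_a\le\frac{(m-1)(v+m/\gamma)}{\gamma\ln\gamma}.$$

Conversely, let $c$ attain $v$, fix $\varepsilon\in(0,1)$, and put $\delta=(1-\varepsilon)(1-c)/(\gamma\ln\gamma)$. Start from the state $(c,1,\dots,1)$. For each $a\ge2$, move probability $\delta$ to the state in which option $a$ alone is changed to cost $0$. Option $1$ has $r=(m-1)c\delta$ and $I=0$. Every other option has
$$r-\gamma I\ge(1-\delta)(1-c)-\gamma h(\delta)\to\varepsilon(1-c)>0.$$
So $D(\gamma)\ge(m-1)c\delta$ for large $\gamma$. Let $\varepsilon\to0$.

(c) It suffices to show that $D(\gamma)\sim(m-1)/(8\gamma)$.

Given $\mu$, put $y_a=\mathbb E_\mu\theta_a$. Choose $\lambda$ so that the numbers $p_a=1/(\lambda+8\gamma y_a)$ are positive and sum to $1$. If $b$ is optimal in $\theta$, then the inequality of arithmetic and geometric means gives
$$\begin{aligned}\sum_ap_a\Delta(\theta,a)&=\sum_ap_a(y_a-y_b)+\sum_a(p_a-\mathbf 1[a=b])(\theta_a-y_a)\\&\le\frac{m-1/p_b}{8\gamma}+\frac{1/p_b-1}{8\gamma}+2\gamma\sum_ap_a(\theta_a-y_a)^2 .\end{aligned}$$
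By Pinsker's inequality, $2\mathbb E_\mu(\theta_a-y_a)^2\le I(\mu,a)$. Averaging over $\mu$ yields $D(\gamma)\le(m-1)/(8\gamma)$.

Conversely, fix $\varepsilon\in(0,1)$ and put $\delta=\sqrt{(1-\varepsilon)/(8\gamma)}$. Start from the state $(\frac12,\frac12+\delta,\dots,\frac12+\delta)$. For each $a\ge2$, move probability $\delta$ to the state in which option $a$ alone is changed to $\frac12-\delta$. Option $1$ has $r=(m-1)\delta^2$ and $I=0$.

For $a\ge2$, we have $r\ge(1-\delta)\delta$ and $\operatorname{Var}\theta_a\le4\delta^3$. On $[\frac12-\delta,\frac12+\delta]$ we have $|h''|\le4/(1-4\delta^2)$. So Taylor's theorem gives
$$\gamma I(\mu,a)=\gamma\big(h(\mathbb E\theta_a)-\mathbb Eh(\theta_a)\big)\le\frac{8\gamma\delta^3}{1-4\delta^2}=(1-\varepsilon+o(1))\,\delta .$$
These options therefore have $r-\gamma I\ge(\varepsilon-o(1))\delta$, which eventually exceeds $(m-1)\delta^2$. Hence $D(\gamma)\ge(1-\varepsilon)(m-1)/(8\gamma)$ for large $\gamma$. Let $\varepsilon\to0$. □

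Together with Theorems 2.1 and 2.3, this gives the entries of Figure 1.

## 8. REFERENCES

[1] N. Abe and P. M. Long. Associative reinforcement learning using linear probabilistic concepts. In *ICML*, 1999.

[2] B. Awerbuch and T. P. Hayes. Online collaborative filtering with nearly optimal dynamic regret. In *SPAA*, 2007.

[3] B. Awerbuch and R. Kleinberg. Competitive collaborative learning. In *COLT*, 2005.

[4] B. Awerbuch, B. Patt-Shamir, D. Peleg, and M. Tuttle. Collaboration of untrusting peers with changing interests. In *ACM Conference on Electronic Commerce*, 2004.

[5] P. Christiano. Collaborative prediction with expert advice. arXiv:1603.06265, 2016.

[6] P. Cuff. Soft covering with high probability. In *ISIT*, 2016.

[7] Y. Filmus, S. Hanneke, I. Mehalel, and S. Moran. Bandit-feedback online multiclass classification: Variants and tradeoffs. arXiv:2402.07453, 2024.

[8] D. J. Foster, N. Golowich, and Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. arXiv:2301.08215, 2023.

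[9] D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

[10] D. J. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In *ICML*, 2020.

[11] Y. Freund, R. E. Schapire, Y. Singer, and M. K. Warmuth. Using and combining predictors that specialize. In *STOC*, 1997.

[12] D. P. Helmbold, N. Littlestone, and P. M. Long. Apple tasting. *Information and Computation*, 161(2):85–139, 2000.

[13] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3):291–307, 2005.

[14] T. Lattimore. Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret. arXiv:2202.10997, 2022.

[15] D. Russo and B. Van Roy. Learning to optimize via information-directed sampling. In *NIPS*, 2014.
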